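# A Short Proof of the Optimal Randomized Ratio for Two-Period Routing on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Dynamic Multi-Period Routing Problem* (DMPRP), an online algorithm decides whether to visit a new customer in the current period or in the next one, aiming to minimize the total tour length. Hiller, Krumke, Saliba, and Tuchscherer proved that, for two periods on the real line, the optimal competitive ratio of a randomized algorithm against the oblivious adversary is $\frac{1+\sqrt2}{2}$.

We give a simpler proof of this theorem, using the same algorithm. The lower bound is obtained by adding two ratios. The upper bound follows from the fact that two positive numbers with product $2$ have sum at least $2\sqrt2$. A separate short argument gives a randomized $5/4$-competitive algorithm on the real line, against the same adversary, for any number of periods.

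## 1 Introduction

Consider a carrier that promises to deliver each order on the day it is placed or on the day after. A new order may lengthen today's tour, while tomorrow's tour might pass the customer anyway. Since tomorrow's orders are unknown, either choice can turn out to be wrong. Angelelli, Savelsbergh, and Speranza [1, 2] formalized this situation as the *Dynamic Multi-Period Routing Problem* (DMPRP).

**Related work** For two periods on the line, the optimal deterministic competitive ratio is $\sqrt2$, see [1, 6]. The ratio $3/2$ is achievable for any number of periods [2].

Randomized algorithms were introduced by Hiller et al. [7]. Their main result (Theorems 3.1 and 4.2, together with Proposition 2.2) is that the optimal ratio for two periods on the line is $\frac{1+\sqrt2}{2}$, attained by their algorithm RSMART. We know of no other proof than theirs. Its lower bound applies Yao's Principle and optimizes over a probability and two customer positions. Its upper bound distinguishes three ranges for the last customer, studies the monotonicity of a ratio in each range, and then maximizes a rational function. By an analysis of nine cases, they also obtain the ratio $7/5$ for three periods, and they ask about an arbitrary number of periods.

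With arbitrary time windows, the problem on the half-line becomes line aggregation with deadlines. There the optimal ratios are $4$ for deterministic algorithms [4] and $e$ for randomized ones [8].

**Our results** We reprove the main result of [7] in full (Theorems 3.1 and 4.1 below). The algorithm, the balancing of its two possible errors, the two hard instances, and the reductions of Section 2.2 all appear in [7]. Our contribution is the analysis.

Its key observation is that, whenever the first-period decision is in doubt, serving too early and serving too late have worst-case ratios whose *product is exactly* $2$. The inequality of arithmetic and geometric means then gives the upper bound. The lower bound is the symmetric case, in which both ratios are $\sqrt2$. We need no range distinction for the last customer, no calculus, and no appeal to Yao's Principle.

We also replace the three-period analysis by a two-case argument for a different algorithm, which is $5/4$-competitive for every number of periods (Theorem 4.2). The proof of the main result does not depend on this extension. Table 1 lists the bounds.

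| periods | lower bound [7] | upper bound in [7] | upper bound here |
|---|---|---|---|
| $T=2$ | $(1+\sqrt2)/2$ | $(1+\sqrt2)/2$ | $(1+\sqrt2)/2$ |
| $T=3$ | $(1+\sqrt2)/2$ | $7/5$ | $5/4$ |
| $T\ge4$ | $(1+\sqrt2)/2$ | – | $5/4$ |

Table 1: Randomized competitive ratios on the real line against the oblivious adversary.

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 proves the upper bounds. No proof relies on a cited result.

## 2 Problem definition and preliminaries

An instance of DMPRP($\mathbb R$) with $T\ge2$ periods is a sequence
$$\sigma=(C_1,C_{1|2},\dots,C_{T-1|T},C_T)$$
of finite sets of customers on the real line. The set $C_1$ is revealed in period $1$ and must be served then. Likewise, $C_T$ is revealed and must be served in period $T$. The set $C_{t|t+1}$ is revealed in period $t$, and each of its customers must be served in period $t$ or $t+1$. Splitting a set between the two periods is allowed.

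A period costs the length of a shortest closed tour from the depot $0$ through the customers served in that period. The cost of a solution is the sum over all periods. The number $T$ need not be announced in advance. We write DMPRP($\mathbb R^+$) if all customers are nonnegative.

### 2.1 Online algorithms and competitive analysis

An online algorithm bases each decision only on the sets revealed so far and on its own random choices. Let $\mathrm{OPT}(\sigma)$ be the least cost of any solution. A randomized algorithm ALG is *$c$-competitive against the oblivious adversary* if
$$\mathbb E[\mathrm{ALG}(\sigma)]\le c\,\mathrm{OPT}(\sigma)$$
for every fixed instance $\sigma$. Its *competitive ratio* is the infimum of these $c$. All statements below refer to this adversary.

### 2.2 The DMPRP on the real line

A shortest closed tour from $0$ through a finite set $S$ has length
$$2\max(S\cup\{0\})+2\max((-S)\cup\{0\}).$$
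Hence the cost of any solution is the sum of its costs on the two half-lines. Customers can be assigned to periods independently, so OPT splits in the same way. Running a $c$-competitive algorithm for $\mathbb R^+$ on each side of the depot is therefore $c$-competitive for $\mathbb R$. Conversely, a lower bound for $\mathbb R^+$ is also one for $\mathbb R$.

From now on we work on $\mathbb R^+$, replace empty customer sets by $\{0\}$, and halve all costs. A tour then costs the position of its farthest customer.

For $T=2$, let $x$, $a$, and $b$ be the maxima of $C_1$, $C_{1|2}$, and $C_2$. Serving all of $C_{1|2}$ immediately costs $I$, and delaying all of it costs $D$, where
$$I=\max\{x,a\}+b,\qquad D=x+\max\{a,b\}.$$
Any solution costs at least $I$ if it serves the customer $a\in C_{1|2}$ in period $1$, and at least $D$ otherwise. Thus $\mathrm{OPT}=\min\{I,D\}$.

## 3 Lower bound for randomized algorithms

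**Theorem 3.1** *For two periods, no randomized online algorithm for* DMPRP($\mathbb R^+$) *or* DMPRP($\mathbb R$) *has a competitive ratio below $\frac{1+\sqrt2}{2}$.*

*Proof.* Take singleton sets with $x=\sqrt2-1$, $a=1$, and $b\in\{0,1\}$. Then $(I,D)=(1,\sqrt2)$ for $b=0$, and $(I,D)=(2,\sqrt2)$ for $b=1$. The two instances agree in period $1$, so the algorithm serves $a$ immediately with the same probability $p$ in both. The ratios of its expected cost to the optimum are
$$p+(1-p)\sqrt2\qquad\text{and}\qquad p\sqrt2+(1-p).$$
Their sum is $1+\sqrt2$, so one of them is at least $\frac{1+\sqrt2}{2}$. □

**Remark** A deterministic algorithm has $p\in\{0,1\}$ and hence ratio at least $\sqrt2$. Both bounds also hold for $T>2$: put $b$ into $C_{2|3}$ and leave the later sets empty. The optimum is unchanged, and the two choices for $a$ still cost at least $I$ and $D$.

## 4 Randomized algorithms

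### 4.1 Two planning periods

For two periods on $\mathbb R^+$, the optimal algorithm of [7] reads as follows.

> **Algorithm** RSMART$_f$, with $f(\alpha)=\dfrac{\alpha+1}{\alpha^2+1}$
>
> If $x=0$, delay $C_{1|2}$. Otherwise put $\alpha=\max\{x,a\}/x$. Serve $C_{1|2}$ in period $1$ with probability $f(\alpha)$, and delay it with the remaining probability.

**Theorem 4.1** *For two periods,* RSMART$_f$ *is $\frac{1+\sqrt2}{2}$-competitive for* DMPRP($\mathbb R^+$). *Run separately on each side of the depot, it is $\frac{1+\sqrt2}{2}$-competitive for* DMPRP($\mathbb R$).

*Proof.* By Section 2.2 it suffices to consider $\mathbb R^+$. If $x=0$, the algorithm pays $D\le I$. If $x>0$ and $a\le x$, it pays $I\le D$, because $f(1)=1$. So assume $0<x<a$, and set
$$u=\frac xa,\qquad v=\frac{a-x}{a+x}.$$
Then $(1+u)(1+v)=2$, and the probability of serving immediately is
$$p=f(a/x)=\frac{x(a+x)}{a^2+x^2}=\frac{u}{u+v}.$$
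From $I=a+b$ and $D=x+\max\{a,b\}$ we get, for every $b\ge 0$,
$$D-I\le x\le uI,\qquad I-D\le a-x\le vD. \tag{1}$$
The ratio of the expected cost $pI+(1-p)D$ to the optimum is thus at most $1+(1-p)u$ if $I$ is optimal, and at most $1+pv$ if $D$ is optimal. Both bounds equal
$$1+\frac{uv}{u+v}=\frac{(1+u)(1+v)-1}{u+v}=\frac1{u+v}.$$
The positive numbers $1+u$ and $1+v$ have product $2$, so their sum is at least $2\sqrt2$. Therefore
$$\frac1{u+v}\le\frac1{2\sqrt2-2}=\frac{1+\sqrt2}{2}.\qquad\square$$

Together with Theorem 3.1, this completes the proof of the main result of [7].

**Remark** The first chain in (1) is tight for $b=0$, and the second is tight for $b=a$. Hence, for $0<x<a$ and *any* probability $p$, the worst ratio over $b$ is exactly $1+\max\{(1-p)u,\,pv\}$. This is the formula of [7, Proposition 4.1].

Each of $u$ and $v$ ranges over $(0,1)$. Using one fixed $p$ for all $\alpha>1$ therefore gives the competitive ratio $1+\max\{1-p,p\}$. It is at most $2$ and takes its minimum $3/2$ at $p=1/2$, which is the remaining assertion of [7, Theorem 4.2].

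### 4.2 An arbitrary number of planning periods

Denote the customer sets of $\sigma$, in order, by $B_0,\dots,B_T$, and let $x_t=\max B_t$. Period $t$ can serve only customers of $B_{t-1}$ and $B_t$. We prescribe the probability $q_t$ that these two sets share a tour:
$$q_0=0,\qquad q_t=\min\Big\{1-q_{t-1},\ \frac{x_{t-1}}{x_t}\Big\}\quad(1\le t<T),\qquad q_T=1-q_{T-1}. \tag{2}$$
The quotient is read as $\infty$ if $x_t=0$. Each $q_t$ lies in $[0,1]$ and can be computed in period $t$ from the input alone.

> **Algorithm** MERGE
>
> In period $t<T$, delay $B_t$ if $B_{t-1}$ has already been served. Otherwise serve $B_{t-1}$ and, using a fresh coin, also serve $B_t$ with probability $q_t/(1-q_{t-1})$. In period $T$, serve all pending customers.

By induction, $B_{t-1}$ is still pending in period $t$ with probability $1-q_{t-1}$, and so $B_t$ is served together with it with probability $q_t$. In particular, no coin is needed if $q_{t-1}=1$.

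Realizing prescribed probabilities by conditioning is a standard device in online matching on forests, see e.g. [5]. The charging argument below is an instance of the usual dual fitting method. The constant $5/4$ also occurs for a different problem with windows of at most two steps, the randomized scheduling of unit jobs [3].

**Theorem 4.2** *For every $T\ge2$,* MERGE *is $5/4$-competitive for* DMPRP($\mathbb R^+$). *Run separately on each side of the depot, it is $5/4$-competitive for* DMPRP($\mathbb R$).

*Proof.* Again it suffices to consider $\mathbb R^+$. For $1\le t\le T$, let $m_t$ and $M_t$ be the minimum and the maximum of $x_{t-1}$ and $x_t$. Serving $B_{t-1}$ and $B_t$ on one tour instead of two saves $m_t$. With $z_0=0$ and $z_t=q_tm_t$, we thus have
$$\mathbb E[\mathrm{MERGE}(\sigma)]=\sum_{t=0}^T(x_t-z_t).$$
We claim that
$$m_t-z_{t-1}-z_t\le M_t/4\qquad(1\le t\le T). \tag{3}$$

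*Case 1: $q_t<1-q_{t-1}$.* Then $q_t=x_{t-1}/x_t<1$, so $m_t=q_tM_t$. The left side of (3) is at most
$$m_t-z_t=q_t(1-q_t)M_t\le M_t/4.$$

*Case 2: $q_t=1-q_{t-1}$.* Write $q=q_{t-1}$. For $t\ge2$, definition (2) gives $q\,x_{t-1}\le\min\{x_{t-2},x_{t-1}\}=m_{t-1}$, so $z_{t-1}\ge q^2x_{t-1}\ge q^2m_t$. This bound also holds for $t=1$, where $q=0$. The left side of (3) is therefore at most
$$m_t-q^2m_t-(1-q)m_t=q(1-q)m_t\le M_t/4.$$

Now fix an optimal solution, and charge $x_t-z_t$ to the tour that serves the farthest customer of $B_t$. Each tour receives at most two charges. A tour with the single charge $x_t-z_t$ costs at least $x_t$, which covers the charge. If the tour of period $t$ receives two charges, they come from $B_{t-1}$ and $B_t$. That tour costs at least $M_t$, while by (3) its charges add up to
$$M_t+m_t-z_{t-1}-z_t\le\tfrac54M_t.$$
Summing over the tours proves the theorem. □

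Since $5/4<\sqrt2$, the remark in Section 3 shows that, for every $T\ge2$, MERGE has a smaller competitive ratio on the line than any deterministic algorithm.

## 5 Conclusion

For two periods on the line, the identity $(1+u)(1+v)=2$ explains the optimal randomized ratio. In the hardest instance, either wrong decision loses a factor of $\sqrt2$, and a fair coin avoids this loss half of the time. For $T\ge3$, the optimal ratio lies between $\frac{1+\sqrt2}{2}\approx1.207$ and $5/4$, and we have not determined its exact value. Our arguments use the fact that a tour on a half-line is determined by one customer, so they do not address the question from [7] about splitting algorithms in the plane.

## References

[1] E. Angelelli, M. W. P. Savelsbergh, and M. G. Speranza. Competitive analysis for dynamic multiperiod uncapacitated routing problems. *Networks*, 49(4):308–317, 2007.

[2] E. Angelelli, M. W. P. Savelsbergh, and M. G. Speranza. Competitive analysis of a dispatch policy for a dynamic multi-period routing problem. *Operations Research Letters*, 35(6):713–721, 2007.

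[3] Y. Bartal, F. Y. L. Chin, M. Chrobak, S. P. Y. Fung, W. Jawor, R. Lavi, J. Sgall, and T. Tichý. Online competitive algorithms for maximizing weighted throughput of unit jobs. In *Proceedings of STACS 2004*. Springer, 2004.

[4] M. Bienkowski, M. Böhm, J. Byrka, M. Chrobak, C. Dürr, L. Folwarczný, Ł. Jeż, J. Sgall, N. K. Thang, and P. Veselý. Online algorithms for multi-level aggregation. arXiv:1507.02378, 2015.

[5] B. Bosek, G. Gutowski, P. Putra, and A. Zych-Pawlewicz. Tight competitive bounds for online matching on forests. arXiv:2611.12210, 2026.

[6] S. Heinz, S. O. Krumke, N. Megow, J. Rambau, A. Tuchscherer, and T. Vredeveld. The online target date assignment problem. In *Approximation and Online Algorithms (WAOA 2005)*, volume 3879 of *Lecture Notes in Computer Science*, pages 230–243. Springer, 2006.

[7] B. Hiller, S. O. Krumke, S. Saliba, and A. Tuchscherer. Randomized online algorithms for dynamic multi-period routing problems. ZIB-Report 09-03, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2009.

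[8] T. Lu. Online line aggregation with deadlines: Randomized guarantees and learning-augmented tradeoffs. arXiv:2609.26259, 2026.
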